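# The Best Permutation of a Grassmannian Frame: A Sharp, Dimension-Free Bound for Symmetric Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

When classes outnumber feature dimensions, *Neural Collapse* is described by an optimal spherical code, or *Grassmannian Frame*. Gao et al. observed that test performance then depends on which class receives which vector. We determine how good the best assignment is. In their Lipschitz model of generalization, the worst-case risk is governed by one number, the *radius* of the assignment. For $C$ classes of arbitrary geometry and features in $\mathbb R^d$, no unit-norm classifier has radius above $3/(2D)$, where $D$ is the $(d-1)$-dimensional local density of the classes. We prove that one *Grassmannian Frame*, fixed before the data are seen, always has a permutation within a factor $O\big((\log C)^{1+O(1/d)}\big)$ of this bound. All constants are absolute. For $d\ge\log\log C$, the worst-case gap is exactly $\Theta(\min\{\log C,\,C^{1/(d-1)}\})$. We also show that the frames selected by self-dual cross-entropy lie within $O(C^{-1/(d-1)})$ of the uniform measure in the $\infty$-Wasserstein distance, which is the optimal rate.

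## 1 Introduction

Consider a classifier trained well past zero training error. Papyan et al. [1] found that the features of each class collapse onto the classifier vector of that class, and that these vectors form a regular simplex. Every ordering of a simplex is congruent to every other, so this picture does not depend on which classes resemble each other. It suggests that the classifier can be fixed in advance [2].

A simplex of $C$ vectors needs $d\ge C-1$. For smaller $d$, Gao et al. [3] replace it by the frame with minimized maximal correlation. They find experimentally that permuting this frame changes test performance, an effect they name *Symmetric Generalization*. Their explanation is an upper bound on the risk of a Lipschitz feature extractor. Later work confirmed the effect [4, 5] and asked how the permutation should be chosen [4]. These works do not determine what the best of the $C!$ permutations can achieve.

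**First Contribution** We determine the radius of the best permutation, for every class geometry, up to a factor $O(\log C)$ when $d\ge\log\log C$. The answer is given by the local density of the classes, and we find the worst-case gap up to an absolute constant. For smaller $d$ the factor is $(\log C)^{1+O(1/d)}$. The benchmark holds for every unit-norm classifier, learned or fixed. So, up to this factor, only the order of the classifier vectors has to depend on the data.

**Second Contribution** Optimal frames are unknown for almost all $(C,d)$, yet a permutation must use every one of their vectors. We overcome this by proving an optimal form of *Hyperspherical Uniformity*. The uniform measure on the sphere can be moved onto the frame, with equal mass at each vector, so that no mass travels farther than a constant times the minimal distance.

We also show that the geometric estimate behind the bound of [3] is attained. This converts our results into two-sided bounds on sample size.

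## 2 Preliminary

Throughout, $C\ge3$, $d\ge3$, and
$$m=d-1,\qquad n=C^{1/m},\qquad \Lambda=\log C .$$
The letter $c$ denotes a positive absolute constant that may change from line to line, and $a\lesssim b$ means $a\le cb$. The unit sphere $\mathbb S\subset\mathbb R^d$ carries the Euclidean distance and the uniform probability measure $\sigma$. For $E\subset\mathbb S$, let $E_s=\{u\in\mathbb S:\operatorname{dist}(u,E)\le s\}$.

### 2.1 Neural Collapse

A *frame* is a list $\boldsymbol M=(M_1,\dots,M_C)$ of distinct unit vectors. Its minimal distance is $\theta=\theta(\boldsymbol M)$. A permutation $\pi$ gives class $i$ the vector $M_{\pi(i)}$, and a feature extractor $f$ predicts $\arg\max_i\langle M_{\pi(i)},f(x)\rangle$. Variability collapse and self-duality together say that $f=M_{\pi(i)}$ on class $i$.

The classes are equally likely. Class $i$ has distribution $\mathcal P_i$ with compact support $\mathcal X_i$ in a Euclidean space, and the supports are disjoint.

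**Definition 2.1 (Class Metric and Local Density).** The *class metric* $\Delta$ is the shortest-path metric on $[C]$ with edge lengths $\operatorname{dist}(\mathcal X_i,\mathcal X_j)$. Its closed balls are $B(i,t)$, and its smallest nonzero value is $\delta$. The *local density* is
$$D=\max\Big\{\,|B(i,t)|^{1/m}/t\ :\ |B(i,t)|\ge2\Big\}.$$

Every metric on $[C]$ is a class metric. To realize it, place a point of $\mathcal X_i$ and a point of $\mathcal X_j$ at distance $\Delta(i,j)$ for each pair $i,j$, and keep different pairs far apart.

**Definition 2.2 (Radius).**
$$L(\boldsymbol M,\pi)=\max_{i\ne j}\frac{\|M_{\pi(i)}-M_{\pi(j)}\|}{\Delta(i,j)},\qquad \operatorname{rad}(\boldsymbol M,\pi)=\frac{\theta(\boldsymbol M)}{2L(\boldsymbol M,\pi)} .$$

By the triangle inequality, the maximum is unchanged if $\Delta(i,j)$ is replaced by $\operatorname{dist}(\mathcal X_i,\mathcal X_j)$. Kirszbraun's extension theorem then shows that $L(\boldsymbol M,\pi)$ is the least Lipschitz constant of an extractor that collapses every class. Such an extractor assigns label $i$ to every input at distance less than $\operatorname{rad}(\boldsymbol M,\pi)$ from $\mathcal X_i$.

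### 2.2 Frame Theory

**Definition 2.3 (Grassmannian Frame).** A frame is *Grassmannian* if it minimizes $\max_{i\ne j}\langle M_i,M_j\rangle$, or equivalently maximizes $\theta$.

This is the signed notion used in the main results of [3]. Classical frame theory takes absolute values of the correlations.

**Definition 2.4 (Saturated Frame).** A frame is *saturated* if there is no $k\ge0$ for which one can delete $k$ vectors and insert $k+1$ unit vectors so that each inserted vector is at distance more than $\theta(\boldsymbol M)$ from all other vectors in the new list.

For probability measures on $\mathbb S$, let $W_\infty(\mu,\mu')$ be the least $s$ for which some coupling is supported on pairs at distance at most $s$. We use the following standard facts.

- $W_\infty$ is a weakly lower semicontinuous metric, and an $L$-Lipschitz map increases it by a factor of at most $L$.
- $W_\infty(\mu,\mu')\le s$ if and only if $\mu(E)\le\mu'(E_s)$ for all closed $E$ (Strassen's theorem).
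- Between the empirical measures of two lists of $C$ points, $W_\infty$ is attained by a permutation (Hall's theorem).

We write $\mu_{\boldsymbol M}$ and $\mu_F$ for the empirical measures of a frame and of a map $F:[C]\to\mathbb S$.

## 3 Main Results

The proofs are in the Appendix.

### 3.1 Warmup: Optimization Perspective

When features and classifiers have collapsed onto the vectors $\rho M_i$, the cross-entropy loss is proportional to
$$\mathcal L_\rho(\boldsymbol M)=\sum_i\log\Big(1+\sum_{j\ne i}e^{-\rho^2\|M_i-M_j\|^2/2}\Big).$$

**Lemma 3.1.** Saturated Grassmannian Frames exist for all $C$ and $d$. Moreover, every limit point, as $\rho\to\infty$, of minimizers of $\mathcal L_\rho$ over $\mathbb S^C$ is a saturated Grassmannian Frame.

Saturation therefore only breaks ties among optimal frames, and this loss breaks them in the required way.

### 3.2 Optimal Code Perspective

**Theorem 3.2 (Hyperspherical Uniformity).** Every frame satisfies $W_\infty(\mu_{\boldsymbol M},\sigma)\ge C^{-1/m}$. Every saturated frame satisfies
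$$W_\infty(\mu_{\boldsymbol M},\sigma)\lesssim C^{-1/m}.$$

### 3.3 Generalization Perspective

The following is our main result.

**Theorem 3.3 (Best Permutation).** For all $C\ge 3$ and $d\ge3$:

**(a)** For every class metric, every frame and every permutation, $\operatorname{rad}(\boldsymbol M,\pi)\le 3/(2D)$.

**(b)** For every class metric and every saturated frame, some permutation satisfies
$$\operatorname{rad}(\boldsymbol M,\pi)\gtrsim\frac1{D\,\min\{(\log C)^{1+c/m},\ C^{1/m}\}} .$$

**(c)** There is a class metric for which every frame and every permutation satisfy
$$\operatorname{rad}(\boldsymbol M,\pi)\lesssim\frac1{D\,\min\{\log C,\ C^{1/m}\}} .$$

**Remark 3.4.** If $d\ge\log\log C$, then $(\log C)^{c/m}\lesssim1$, so (b) and (c) agree up to an absolute constant. The number $D$ is found by sorting the distances from each class, with no search over permutations.

We now relate the radius to the risk. Let $S_i\subset\mathcal X_i$ be the nonempty training set of class $i$. Let $\operatorname{Risk}(\boldsymbol M,\pi,L)$ be the largest test error of an $L$-Lipschitz extractor that equals $M_{\pi(i)}$ on each $S_i$, with ties counted as errors. Let $\theta_i$ be the distance from $M_{\pi(i)}$ to the nearest other frame vector.

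**Theorem 3.5 (Exact Worst-Case Risk).** If $L\ge3L(\boldsymbol M,\pi)$, then
$$\operatorname{Risk}(\boldsymbol M,\pi,L)=\frac1C\sum_{i=1}^C\mathcal P_i\Big(\operatorname{dist}(x,S_i)\ge\frac{\theta_i}{2L}\Big).$$
If $L<L(\boldsymbol M,\pi)$ and the samples are i.i.d., then almost surely no such extractor exists once all $S_i$ are large enough.

**Corollary 3.6 (Sample Size).** Let $\boldsymbol M$ be saturated and $\delta\le1$. Suppose that for some $A,k\ge1$, every open ball of radius $t\le1$ centered in $\mathcal X_i$ has $\mathcal P_i$-measure between $(t/A)^k$ and $(At)^k$. Let $N(\pi)$ be the least number of i.i.d. samples per class for which $\mathbb E\operatorname{Risk}(\boldsymbol M,\pi,3L(\boldsymbol M,\pi))\le1/10$. Then
$$\frac1{A\operatorname{rad}(\boldsymbol M,\pi)}\le N(\pi)^{1/k}\le\frac{12A}{\operatorname{rad}(\boldsymbol M,\pi)} .$$
In particular, if $d\ge\log\log C$, then $\ D/A\lesssim\min_\pi N(\pi)^{1/k}\lesssim AD\log C$.

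**Remark 3.7.** The analysis in [3] holds $L$ fixed and attributes the effect of a permutation to the margins $\theta_i$. In a saturated frame, all $\theta_i$ lie in $[\theta,2\theta]$. The large effect of a permutation is on the Lipschitz constant needed to collapse the data.

## 4 Further Exploration

### 4.1 Analysis for a Random Permutation

**Proposition 4.1.** **(a)** For every frame, $\ \theta\delta/(2\operatorname{diam}\boldsymbol M)\le\operatorname{rad}(\boldsymbol M,\pi)\le\delta/2$, and there is a class metric for which both ends are attained. Hence the radius is independent of $\pi$ for all data exactly when the frame is a regular simplex.

**(b)** For a saturated frame, every permutation has radius at least $\delta/(4n)$. A uniformly random permutation has radius at most $60\delta/n$ with probability at least $1-10^{-m}$.

A random order is thus within a constant factor of the worst one. The best order can be polynomially better.

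**Corollary 4.2.** Suppose that $|B(i,t)|\le(3t/\delta)^\alpha$ for all $i$ and all $t\ge\delta$. Let $d\ge\log\log C$ and let $\boldsymbol M$ be saturated. With probability at least $1-10^{-m}$, the best radius is at least
$$c\,C^{1/\max\{m,\alpha\}}/\log C$$
times the radius of a random permutation. If $m\ge\alpha$, the best radius is within a factor $O(\log C)$ of $\delta/2$, the radius of a simplex in dimension $C-1$.

### 4.2 Insight and Discussion

**Permutation** A crowded group of classes must be sent to a cap that holds enough frame vectors, which forces the extractor to stretch. Theorem 3.3 says that this is the only obstruction, up to a logarithm. The logarithm is needed when the relation "is similar to" forms an expander.

**Rotation** The radius is invariant under rotation, and a standard equivariance argument accounts for the rotation experiments of [3]. Their extractors end in a linear layer, $f=Ah(\cdot\,;w)$, with any bias absorbed in $A$. For orthogonal $O$, the logits satisfy $(O\boldsymbol M)^TAh=\boldsymbol M^T(O^TA)h$. The isometry $A\mapsto O^TA$ commutes with SGD, momentum and weight decay. So training with $O\boldsymbol M$ from $A_0$ gives the same logits, at every step, as training with $\boldsymbol M$ from $O^TA_0$. In that setting, rotating the frame amounts to changing the initialization of one layer.

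**Scope** Our risk is the worst case over collapsed Lipschitz extractors, and we make no claim about which extractor SGD finds. By Proposition 4.1, the radii of different permutations can differ by an unbounded factor only when $d/\log C\to0$. The experiments of [3] lie in the constant-factor regime.

## 5 Conclusion

The local density of the classes determines the best radius of a Grassmannian Frame up to a logarithmic factor, and the worst-case gap is known up to a constant when $d\ge\log\log C$. Two questions remain. One is the exact power of the logarithm for fixed $d$. The other is whether, for $d\ge\log\log C$, a permuted Grassmannian Frame is always within a constant factor of the best learned frame.

# Appendix

## A Related Work

**Neural Collapse.** The arrangement of many classes in low dimension is studied in [3, 5–8]. For fixed $d$, weak convergence to the uniform measure is known for cross-entropy minimizers [6] and for best packings [11]. Theorem 3.2 gives the optimal $W_\infty$ rate for saturated frames, uniformly in $d$. The assignment of classes to vectors is studied empirically in [3–5, 9], and through risk upper bounds in [3, 4]. The upper bound in Theorem 3.5 is the argument of [3, 10].

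**Layout problems.** The closest mathematical antecedent is Feige's theorem [12] that local density determines graph bandwidth up to a polylogarithmic factor. Expanders give the standard logarithmic gap there, and part (c) adapts that example. Vempala [13] gave polylogarithmic approximations for layouts in grids of fixed dimension. Krauthgamer and Lee [14] related growth to the dimension needed for an injective layout. Requiring every site to be used has an unbounded cost in fixed dimension [15], and logarithmic bounds are known for random lattice sets [16]. Theorem 3.3 combines arbitrary metrics, an exact bijection onto an optimal code, constants independent of $d$, and the sharp power of the logarithm.

**Borrowed ideas.** Lemma D.3 uses random shifts as in [17], and its local growth rates telescope across scales as in [18, 19]. The sum over tuples in Section D.3 is in the spirit of [12]. Transport along the heat flow is from [20], and was studied on spheres in [21]. Rounding by Hall's theorem appears in [16]. Saturation is a variant of a notion in [22]. Comparing an extremal net with its rotations is the classical route to Haar measure [23].

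## B Proof of Lemma 3.1

We first record some estimates for caps. Let $v(s)=\sigma(\{u\}_s)$.

**Lemma B.1.** The function $v(s)/s^m$ is nonincreasing, and $(s/2)^m\le v(s)\le s^m$ for $s\le2$. Every frame has at most $(1+2s/\theta)^m$ vectors in a cap of radius $s$, and $\theta\le4/n$. For a saturated frame, $\theta\ge1/n$ and $\theta_i\le2\theta$.

*Proof.* On $(0,2)$, the derivative $v'(s)$ is proportional to $s^{m-1}(1-s^2/4)^{(m-2)/2}$. Since $m\ge2$, this gives the monotonicity. At $s=2$ the ratio $v(s)/s^m$ equals $2^{-m}$. As $s\to0$ it tends to the volume of the unit $m$-ball divided by the area of $\mathbb S$, which is at most $1/2$.

The caps of radius $\theta/2$ around the frame vectors have disjoint interiors. This gives the counting bound and $C(\theta/4)^m\le1$.

Saturation with $k=0$ says that the caps of radius $\theta$ cover $\mathbb S$, so $C\theta^m\ge1$. A point at distance slightly more than $\theta$ from $M_{\pi(i)}$ is then within $\theta$ of another frame vector, so $\theta_i\le2\theta$. ∎

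*Proof of Lemma 3.1.* By compactness, it suffices to prove the second statement. Put $\beta=\rho^2/2$. Every list of $C$ unit vectors satisfies
$$\tfrac12e^{-\beta\theta(\boldsymbol M)^2}\le\mathcal L_\rho(\boldsymbol M)\le C^2e^{-\beta\theta(\boldsymbol M)^2}.$$
Hence, if minimizers $\boldsymbol M^\rho$ converge to $\boldsymbol M$ along a sequence, then $\boldsymbol M$ is Grassmannian. In particular $\theta(\boldsymbol M^\rho)\le\theta:=\theta(\boldsymbol M)$.

Suppose $\boldsymbol M$ is not saturated. In $\boldsymbol M^\rho$, delete the same $k$ indices and insert the same $k+1$ vectors. For some $\eta>0$ and all large $\rho$, each inserted vector is at distance at least $\theta+\eta$ from all others.

Let $M_i^\rho$ belong to a closest pair of $\boldsymbol M^\rho$. Delete it if it is still present, and otherwise delete one inserted vector. The new list has $C$ vectors. The term of index $i$, which was at least $\frac12e^{-\beta\theta^2}$, has left the loss. Since $\log(1+a+a')\le\log(1+a)+a'$, the inserted vectors add at most $C^2e^{-\beta(\theta+\eta)^2}$. For large $\rho$ this contradicts minimality. ∎

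## C Proof of Theorem 3.2

If $W_\infty(\mu_{\boldsymbol M},\sigma)=s$, then $C$ caps of radius $s$ cover $\mathbb S$, so $Cs^m\ge1$. For the upper bound, call a set *loose* if all its distances exceed $\theta$.

**Lemma C.1.** For every $A\subset\boldsymbol M$ there is a loose set $Y\subset A_\theta$ with $|Y|\ge\kappa|A|$, where $\kappa=e^{-c\theta\sqrt m}$.

*Proof.* Fix $z\in\mathbb S$. Along the flow $\dot u=\langle u,z\rangle u-z$ on $\mathbb S$,
$$\tfrac{d}{dt}\|u-u'\|^2=\|u-u'\|^2\,\langle u+u',z\rangle .$$
So a finite subset of an open hemisphere has arbitrarily small perturbations that strictly increase all its distances.

Some open hemisphere contains half of $A$, so we can keep a fraction $1/2$. Alternatively, choose $z$ uniformly and keep the points with $|\langle u,z\rangle|>\theta/2$. The density of $\langle u,z\rangle$ is at most $c\sqrt m$, so the expected fraction kept is at least $1-c\theta\sqrt m$. The two sides are more than $\theta$ apart and can be perturbed separately. Finally, $\max\{1/2,1-a\}\ge e^{-2a}$ for $a\ge0$. ∎

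Let $\boldsymbol M$ be saturated. For every loose $Y$ and every $E\subset\mathbb S$,
$$|Y\cap E|\le|\boldsymbol M\cap E_\theta|. \tag{1}$$
Otherwise, deleting $\boldsymbol M\cap E_\theta$ and inserting points of $Y\cap E$ would contradict saturation.

Fix a nonempty $A\subset\boldsymbol M$. Put $a=|A|/C$ and $h(s)=\sigma(A_s)$, and let $O$ be a uniformly random rotation.

First apply Lemma C.1 to $A$. Inequality (1), with $OY$ as both the loose set and $E$, gives $\kappa|A|\le|\boldsymbol M\cap OA_{2\theta}|$. Taking expectations gives
$$\kappa a\le h(2\theta).$$
Next apply Lemma C.1 to all of $\boldsymbol M$, and take $E=\mathbb S\setminus A_{2\theta}$. The set $E_\theta$ misses $A$, so (1) gives $|OY\cap E|\le C-|A|$. Taking expectations gives
$$\kappa\,(1-h(2\theta))\le1-a.$$
Therefore either $h(2\theta)=1$, or
$$\log\frac a{1-a}\le\log\frac{h(2\theta)}{1-h(2\theta)}+c\theta\sqrt m. \tag{2}$$

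The spherical isoperimetric inequality [24, §8.5] implies that every closed $E$ satisfies
$$\liminf_{\eta\downarrow0}\frac{\sigma(E_\eta)-\sigma(E)}{\eta}\gtrsim\sqrt m\,\sigma(E)(1-\sigma(E)).$$
So $\log\frac{h}{1-h}$ grows at rate at least $c\sqrt m$ for as long as $h<1$. The factor $\sqrt m$ cancels against the one in (2), and we obtain $h(c\theta)\ge a$ for an absolute $c$. By Strassen's theorem and Lemma B.1, $W_\infty(\mu_{\boldsymbol M},\sigma)\lesssim\theta\le4/n$. ∎

## D Proof of Theorem 3.3

### D.1 Reduction

**Part (a).** Write $L=L(\boldsymbol M,\pi)$. A ball $B(i,t)$ with at least two points is mapped into a cap of radius $Lt$, and $Lt\ge\theta$. Lemma B.1 gives $|B(i,t)|\le(3Lt/\theta)^m$. Hence $D\le3L/\theta$.

**Part (c).** Let $\Delta$ be the graph metric of a bounded-degree expander on $C$ vertices [25]. Its spectral gap gives
$$C^{-2}\sum_{i,j}\|M_i-M_j\|^2\lesssim L(\boldsymbol M,\pi)^2 .$$
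For each $i$, at least half of the frame lies at distance more than $\theta n/8$ from $M_i$. This is clear if $n<4$, and follows from Lemma B.1 otherwise. Hence $\operatorname{rad}(\boldsymbol M,\pi)\lesssim1/n$.

On the other hand, $|B(i,t)|\le\min\{C,e^{ct}\}$ for $t\ge1$. The function $e^{ct/m}/t$ is convex, so its maximum on $[1,\Lambda/c]$ is at an endpoint. Thus $D\lesssim\max\{1,n/\Lambda\}$, and $D\operatorname{rad}(\boldsymbol M,\pi)\lesssim\max\{1/n,1/\Lambda\}$.

**Part (b).** Rescale $\Delta$ so that $D=1$. Then distinct points are at distance more than $1$, and
$$|B(x,t)|\le t^m\qquad(t\ge1). \tag{3}$$
Every permutation has $L(\boldsymbol M,\pi)\le2$, and so radius at least $1/(4n)$. For the other bound, put
$$\tau=e\Lambda^{1/m},\qquad\text{so that}\qquad\tau^m=e^m\Lambda .$$

**Proposition D.1.** If $D=1$, there is a map $F:[C]\to\mathbb S$ with $\operatorname{Lip}(F)\le\tau^c\Lambda/n$ and $W_\infty(\mu_F,\sigma)\le\tau^c/n$.

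By this proposition and Theorem 3.2, some permutation satisfies $\|F(i)-M_{\pi(i)}\|\lesssim\tau^c/n$ for all $i$. Since $\Delta(i,j)>1$ and $1/n\le\theta$,
$$\|M_{\pi(i)}-M_{\pi(j)}\|\lesssim\tau^c\Lambda\,\theta\,\Delta(i,j).$$
This proves (b), because $\tau^c\lesssim\Lambda^{c/m}$.

*Proof sketch of Proposition D.1.* We add one random field for each distance scale. Each field is Lipschitz for every outcome, has finite range of dependence, and is nearly rotation invariant at each point. The Lipschitz costs telescope to $\log C$. A moment computation shows that every small cap receives its share of points, up to a relative error $1/\log C$. The heat flow removes this error at a constant cost.

### D.2 Lemmas

Let $\nu$ be the law of $\Gamma/\sqrt{d+\|\Gamma\|^2}$, where $\Gamma$ is a standard Gaussian vector in $\mathbb R^d$. It is rotation invariant and supported in the unit ball.

**Lemma D.2.** The set of points within distance $s$ of an affine line has $\nu$-measure at most $(cs)^m$.

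*Proof.* With $a=1/(1-\|y\|^2)\ge1$, the density of $\nu$ at $y$ is
$$(d/2\pi)^{d/2}a^{d/2+1}e^{-d(a-1)/2}\le(d/2\pi)^{d/2}(a^2e^{1-a})^{d/2}\le d^{d/2}.$$
The set meets the unit ball in volume at most $2(2\pi e/m)^{m/2}s^m$. Multiply the two bounds. ∎

**Lemma D.3 (Local Field).** Let $r>0$ and $R\ge1$, and put
$$g_r(x)=R+\log\frac{|B(x,4r)|}{|B(x,r/16)|}.$$
There are random maps $V,V^\circ$ from $[C]$ to the unit ball of $\mathbb R^d$, built from independent variables attached to the points of $[C]$, with the following properties.

1. $V(x)$ and $V^\circ(x)$ depend only on the variables attached to $B(x,r)$.
2. $V^\circ(x)$ has law $\nu$, and $\mathbb P(V(x)\ne V^\circ(x))\le6de^{-R}$.
3. For every outcome, $\|V(x)-V(y)\|\lesssim(g_r(x)+g_r(y))\,\Delta(x,y)/r$.

*Proof.* **Weights.** Write $t_{xz}=\Delta(x,z)/r$ and define
$$\beta_0(u)=16R+8\log\frac{|B(u,2r)|}{|B(u,r/8)|},\qquad\beta(x)=\max_u\ \beta_0(u)(1-16t_{xu})_+ .$$
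If $t_{xu}\le1/16$, then $\beta_0(u)\le16g_r(x)$. Hence
$$\beta_0(x)\le\beta(x)\le16g_r(x),\qquad\beta(x)-\beta(y)\le256\,g_r(x)\,t_{xy}. \tag{4}$$
Let $\chi(t)=\min\{1,2(1-t)_+\}$ and $Z(x)=\sum_z\chi(t_{xz})e^{-\beta(x)t_{xz}}$. Since $Z(x)\ge|B(x,r/8)|e^{-\beta(x)/8}$,
$$\sum_{z:\ 1/4\le t_{xz}\le2}e^{-\beta(x)t_{xz}}\le|B(x,2r)|e^{-\beta(x)/4}\le e^{-2R}Z(x). \tag{5}$$

**A scalar field.** Attach to each $z$ an independent standard Gumbel variable $\gamma_z$, so that $\mathbb P(\gamma_z\le a)=\exp(-e^{-a})$. Put $s_z(x)=\gamma_z-\beta(x)t_{xz}-\log Z(x)$, and define
$$H(x)=\max_z\ \chi(t_{xz})\min\{2R,(s_z(x)+R)_+\},$$
$$H^\circ(x)=R+\max_{z:\ t_{xz}<1}\big(s_z(x)+\log\chi(t_{xz})\big).$$
Both depend only on the variables in $B(x,r)$. The weights $\chi(t_{xz})e^{-\beta(x)t_{xz}}/Z(x)$ sum to one, so $H^\circ(x)-R$ is standard Gumbel. Therefore $0<H^\circ(x)<2R$ except with probability at most $2e^{-R}$.

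By (5) and the bound $\mathbb P(\gamma_z>a)\le e^{-a}$, all $z$ with $1/2<t_{xz}<1$ have $s_z(x)\le-R$, except with probability at most $e^{-R}$. When both events hold, both maxima are attained where $\chi=1$, and $H(x)=H^\circ(x)$.

**Lipschitz bound.** Let $G=g_r(x)+g_r(y)$ and $h=t_{xy}$. We claim that $|H(x)-H(y)|\lesssim Gh$. If $h>1/4$, this follows from $0\le H\le2R$.

Suppose $h\le1/4$. Only points $z$ with $t_{xz},t_{yz}\le5/4$ contribute at $x$ or at $y$. For these, (4) gives $|\beta(x)t_{xz}-\beta(y)t_{yz}|\lesssim Gh$. The values $\chi(t_{xz})$ and $\chi(t_{yz})$ differ by at most $2h$, and they are equal unless $1/4\le t_{xz}\le2$. So (5) gives
$$Z(y)\le e^{cGh}(1+2h)Z(x).$$
By symmetry, $|\log Z(x)-\log Z(y)|\lesssim Gh$. Thus each term in the maximum defining $H$ changes by at most $4Rh+cGh$. This proves the claim.

**The vector field.** Take $2d$ independent copies $H_a,H_a'$, where $a\in[d]$. The difference of two independent standard Gumbel variables is logistic. The increasing map $\lambda$ that carries the logistic law to the standard Gaussian law is $2$-Lipschitz. Indeed, at the $u$-quantile the logistic density is $u(1-u)$, and the Gaussian density is at least $\sqrt{2/\pi}\min\{u,1-u\}$. Set
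$$\Gamma_a=\lambda(H_a-H_a'),\qquad V=\Gamma/\sqrt{d+\|\Gamma\|^2},$$
and define $V^\circ$ in the same way from the copies of $H^\circ$. Properties 1 and 2 follow. Property 3 holds because $\Gamma\mapsto V$ is $d^{-1/2}$-Lipschitz. ∎

**Lemma D.4 (Heat Flow).** Let $\varphi$ be a probability density with respect to $\sigma$, with $\|\varphi-1\|_\infty\le\varepsilon\le1/2$. For $0<\ell\le1$ there is a map $T:\mathbb S\to\mathbb S$ with
$$\operatorname{Lip}(T)\le2(2/\ell^2)^{4\varepsilon},\qquad W_\infty(T_\#(\varphi\sigma),\sigma)\le2\ell\operatorname{Lip}(T).$$

*Proof.* Let $P_t$ be the heat semigroup. The sphere has Ricci curvature $m-1\ge1$, so the reverse Poincaré inequality [24, Theorem 4.7.2] gives
$$\|\nabla P_t\psi\|_\infty\le\|\psi\|_\infty/\sqrt{e^{2t}-1}.$$

Every unit-speed geodesic is an orbit of a rotation field $X$ with $\|X\|\le1$. Such a field commutes with $P_t$, so $X^2P_t\psi=XP_{t/2}XP_{t/2}\psi$. Hence the Hessian of $P_t\psi$ has operator norm at most $\|\psi\|_\infty/(e^t-1)$.

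Let $\varphi_t=P_t\varphi\ge1/2$ and $Y_t=-\nabla\log\varphi_t$. Applying the two bounds to $\psi=\varphi-1$ gives
$$\|Y_t\|\le\frac{2\varepsilon}{\sqrt{e^{2t}-1}},\qquad\|\nabla Y_t\|_{\rm op}\le\frac{4\varepsilon}{e^t-1}.$$
The heat equation reads $\partial_t\varphi_t+\operatorname{div}(\varphi_tY_t)=0$. So the flow of $Y$ carries $\varphi_s\sigma$ to $\varphi_t\sigma$ for $0<s<t$. Up to time $\ell^2$ it moves each point by at most $2\ell$. Letting $s\to0$ gives $W_\infty(\varphi\sigma,\varphi_{\ell^2}\sigma)\le2\ell$.

The flow from time $\ell^2$ to time $t$ converges uniformly as $t\to\infty$, and its limit $T$ carries $\varphi_{\ell^2}\sigma$ to $\sigma$. By Grönwall's inequality, its geodesic Lipschitz constant is at most
$$\exp\int_{\ell^2}^\infty\frac{4\varepsilon\,dt}{e^t-1}=(1-e^{-\ell^2})^{-4\varepsilon}\le(2/\ell^2)^{4\varepsilon}.$$
Passing to the Euclidean distance costs a factor of at most $2$. ∎

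### D.3 Proof of Proposition D.1

Let $b,b'\ge1$ be large absolute constants, chosen in Steps 3 and 5. The constants $c$ in Steps 2–5 do not depend on them. Put
$$R=bm\log\tau,\qquad p=6d\,\tau^{-bm},\qquad K=\tau^{b'},\qquad\varepsilon=\frac1{2\Lambda}.$$
We take $b$ large enough that $p\le2^{-m-1}$.

If $K\ge n$, a constant map works, since $W_\infty\le2$ always. So assume $K<n$, which implies $m\le\Lambda$. Put
$$\ell=K/n,\qquad J=\lceil\log_2n\rceil,\qquad r_j=2^{-j}n/K\quad(0\le j\le J).$$
Then $J+1\lesssim\Lambda/m$ and $2r_J<1$.

**Step 1: the random map.** Let $V_*,V_0,\dots,V_J$ be independent fields from Lemma D.3, with ranges $r_0,r_0,r_1,\dots,r_J$ respectively.

For $y=(y',y_d)$ in the unit ball, let $\Psi(y)$ be the image of $y'/\max\{\|y\|+y_d,\ \tau^{-2b}/2\}$ under the inverse stereographic projection $z\mapsto(2z,1-\|z\|^2)/(1+\|z\|^2)$. Then $\operatorname{Lip}(\Psi)\lesssim\tau^{4b}$. Since $\|y\|+y_d\ge\|y'\|^2/2$, we have $\Psi(y)=y/\|y\|$ whenever $\|y'\|\ge\tau^{-b}$. Define
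$$U=\Psi\circ V_*,\qquad W=\sum_{j=0}^J2^{-j-2}V_j,\qquad F_0=\frac{U+W}{\|U+W\|}.$$

We have $\|W\|\le1/2$, and normalization is $2$-Lipschitz on $\{\|y\|\ge1/2\}$. The growth terms telescope:
$$\sum_{j=0}^Jg_{r_j}(x)\le(J+1)R+6\Lambda\lesssim b\Lambda\log\tau .$$
Since $2^{-j}/r_j=K/n$, every outcome satisfies
$$\operatorname{Lip}(F_0)\lesssim b\,\tau^{4b+1}K\Lambda/n. \tag{6}$$

In Steps 2–4, $Q$ is a fixed cap of radius $s\in[\ell/2,2\ell]$.

**Step 2: anti-concentration.** For every $x$, every $j\le J$ and every affine line,
$$\mathbb P\Big(\sum_{i=j}^J2^{-i-2}V_i(x)\text{ is within }2s\text{ of the line}\Big)\le(c2^js)^m. \tag{7}$$

To see this, consider the first $i\ge j$ with $V_i(x)=V_i^\circ(x)$. For a given $i$, the earlier scales all fail with probability at most $p^{i-j}$. Conditionally on the other scales, Lemma D.2 applies to $V_i^\circ(x)$. So this $i$ contributes at most $p^{i-j}(c2^is)^m$. These terms sum to at most $2(c2^js)^m$, because $p\le2^{-m-1}$. The probability that no such $i$ exists is at most $p^{J-j+1}\le(2^{j-1}/n)^m\le(2^js)^m$. This proves (7).

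If $F_0(x)\in Q$, then $U(x)+W(x)$ is within $2s$ of the line through the origin and the center of $Q$. So (7) bounds the probability of this event for any fixed values of $U(x),V_0(x),\dots,V_{j-1}(x)$.

**Step 3: one point is nearly uniform.** Fix $x$ and omit it from the notation. Let $U^\circ=V_*^\circ/\|V_*^\circ\|$, and define $W^\circ$ from the $V_j^\circ$. The vector $U^\circ+W^\circ$ is a sum of independent rotation invariant vectors, so its direction is uniform.

First replace $U$ by $U^\circ$. By Lemma D.2, they differ with probability at most $p+(c\tau^{-b})^m$. Conditionally on both, the probability of landing in $Q$ is at most $(cs)^m$ before and after the replacement, by (7).

Then replace $W$ by $W^\circ$. They differ with probability at most $(J+1)p$. For fixed $\|w\|\le1/2$, the map $u\mapsto(u+w)/\|u+w\|$ on $\mathbb S$ has the $3$-Lipschitz inverse
$$y\mapsto\Big(\langle y,w\rangle+\sqrt{1-\|w\|^2+\langle y,w\rangle^2}\Big)y-w.$$
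So, conditionally on $W$ and $W^\circ$, the probability of landing in $Q$ is at most $(3s)^m$ before and after this replacement.

Since $\sigma(Q)\ge(s/2)^m$, we obtain
$$\Big|\frac{\mathbb P(F_0(x)\in Q)}{\sigma(Q)}-1\Big|\le c^m\Lambda\,\tau^{-bm}\le\frac\varepsilon8. \tag{8}$$
The last inequality holds for a large absolute $b$, because $\tau^m=e^m\Lambda$.

**Step 4: moments.** Let $\xi_x=\mathbf 1\{F_0(x)\in Q\}/\sigma(Q)$ and $\bar\xi_x=\xi_x-\mathbb E\xi_x$. Put
$$\omega(t)=\max\Big\{1,\frac{4r_0}{\max\{t,1\}}\Big\}^m,\qquad\omega(\infty)=1 .$$
We claim that for every $I\subset[C]$ and every $x$,
$$\mathbb E\big[\,|\bar\xi_x|\ \big|\ F_0(y),\,y\in I\big]\le c^m\,\omega(\Delta(x,I)). \tag{9}$$

By (8), $|\bar\xi_x|\le\xi_x+2$. If $x\in I$, then $\xi_x\le(4/\ell)^m=\omega(0)$, which suffices.

Otherwise, let $j\le J$ be the least index with $2r_j<\Delta(x,I)$. Then $2^{jm}\le\omega(\Delta(x,I))$. Condition on all variables except those of the fields $V_i$, $i\ge j$, that are attached to $B(x,r_i)$. This fixes $F_0$ on $I$, and also $U(x),V_0(x),\dots,V_{j-1}(x)$. It does not change the joint law of $V_j(x),\dots,V_J(x)$. So (7) bounds the conditional mean of $\xi_x$ by $(c2^j)^m$, which proves (9).

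Let $q$ be even. Applying (9) repeatedly gives
$$\Big|\mathbb E\prod_{i=1}^q\bar\xi_{x_i}\Big|\le c^{mq}\prod_{i=1}^q\omega\big(\Delta(x_i,\{x_1,\dots,x_{i-1}\})\big). \tag{10}$$

Join two positions of the tuple if their points are within $2r_0$. If some position is isolated, its factor is independent of the others, and the expectation is zero. Otherwise the graph has at most $q/2$ components. Call a position *tied* if it is joined to an earlier one. Listing each component in breadth-first order shows that some reordering of the tuple has at least $q/2$ tied positions.

We now sum (10) over the points, from the last position to the first. At a position that is not tied, $\omega\le2^m$, so the sum is at most $2^mC$. At a tied position, the sum is at most
$$q\max_y\sum_{x\in B(y,2r_0)}\frac{(4r_0)^m}{\max\{\Delta(x,y),1\}^m}\le q(4r_0)^m\,2^m(J+1)=8^mC\,\frac{q(J+1)}{K^m}.$$
Here we used (3) on each shell $2^k<\Delta(x,y)\le2^{k+1}$.

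There are at most $q^q$ reorderings and $2^q$ choices of tied positions. Provided $q(J+1)\le K^m$, it follows that
$$\mathbb E\Big(\frac1C\sum_x\bar\xi_x\Big)^q\le\Big(c^mq\sqrt{q(J+1)/K^m}\Big)^q. \tag{11}$$

**Step 5: all caps at once.** Let $\zeta=\varepsilon/(8m)$, and take a maximal $\zeta\ell$-separated subset of $\mathbb S$. Consider the caps of radii $(1\pm\zeta)\ell$ centered at its points. By Lemma B.1, their number is at most
$$2(4n/\zeta)^m\le e^{c\Lambda^2},$$
where we used $m\le\Lambda$. Choose an even $q\lesssim\Lambda^2$ for which $e^q$ exceeds this bound.

Since $K^m=(e^m\Lambda)^{b'}$, a large absolute $b'$ ensures that $q(J+1)\le K^m$ and that the right side of (11) is at most $(\varepsilon/(8e))^q$. By Markov's inequality and (8), each of these caps satisfies
$$|\mu_{F_0}(Q)/\sigma(Q)-1|\le\varepsilon/4$$
except with probability at most $e^{-q}$. Fix an outcome for which all of them do.

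Every cap of radius $\ell$ contains one of the smaller caps and is contained in one of the larger caps. By Lemma B.1,
$$v((1+\zeta)\ell)\le e^{\varepsilon/8}v(\ell),\qquad v((1-\zeta)\ell)\ge(1-\varepsilon/8)v(\ell).$$
Hence the probability density $\varphi(u)=\mu_{F_0}(\{u\}_\ell)/v(\ell)$ satisfies $\|\varphi-1\|_\infty\le\varepsilon$. It spreads each atom of $\mu_{F_0}$ over a cap of radius $\ell$, so $W_\infty(\mu_{F_0},\varphi\sigma)\le\ell$.

**Step 6: removing the error.** Apply Lemma D.4 to $\varphi$. Since $\ell\ge1/n$,
$$\operatorname{Lip}(T)\le2(2n^2)^{2/\Lambda}\lesssim1 .$$
The map $F=T\circ F_0$ satisfies $W_\infty(\mu_F,\sigma)\le3\ell\operatorname{Lip}(T)\lesssim K/n$, and its Lipschitz constant is controlled by (6). As $b$ and $b'$ are absolute and $\tau\ge e$, both bounds have the required form. This proves Proposition D.1 and Theorem 3.3. ∎

## E Proofs of the Remaining Statements

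**Proof of Theorem 3.5.** If $\operatorname{dist}(x,S_i)<\theta_i/(2L)$, then $\|f(x)-M_{\pi(i)}\|<\theta_i/2$. So $M_{\pi(i)}$ is the unique nearest frame vector, and it has the largest logit because all norms are equal. This gives the upper bound.

For the lower bound, let $M_i'$ be a frame vector at distance $\theta_i$ from $M_{\pi(i)}$. On $\mathcal X_i$, set
$$f(x)=M_{\pi(i)}+\min\{1,\ L\operatorname{dist}(x,S_i)/\theta_i\}\,(M_i'-M_{\pi(i)}).$$
This map is $L$-Lipschitz on each class. For $x\in\mathcal X_i$ and $x'\in\mathcal X_j$ with $i\ne j$,
$$\|f(x)-f(x')\|\le\|M_{\pi(i)}-M_{\pi(j)}\|+\theta_i+\theta_j\le3\|M_{\pi(i)}-M_{\pi(j)}\|\le L\|x-x'\|.$$
Extend $f$ by Kirszbraun's theorem. It collapses the training set, and it errs whenever $\operatorname{dist}(x,S_i)\ge\theta_i/(2L)$.

The last assertion holds because $\operatorname{dist}(S_i,S_j)\to\operatorname{dist}(\mathcal X_i,\mathcal X_j)$ almost surely. ∎

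**Proof of Corollary 3.6.** Write $r=\operatorname{rad}(\boldsymbol M,\pi)$, so that $r\le\delta/2\le1/2$. By Lemma B.1, the thresholds in Theorem 3.5 lie in $[r/3,2r/3]$. With $N$ samples per class, the expected risk therefore lies between $1-N(2Ar/3)^k$ and $\exp(-N(r/(3A))^k)$. Comparing both with $1/10$ gives the first claim. Theorem 3.3 gives the second. ∎

**Proof of Proposition 4.1.** (a) We always have $\theta/\delta\le L(\boldsymbol M,\pi)\le\operatorname{diam}\boldsymbol M/\delta$. Let $\Delta(1,2)=\delta$, and let all other distances equal $\delta\operatorname{diam}\boldsymbol M/\theta$. Then $L(\boldsymbol M,\pi)=\|M_{\pi(1)}-M_{\pi(2)}\|/\delta$, so both ends are attained.

(b) The first claim follows from (a) and $\theta\ge1/n$. For the second, fix two classes at distance $\delta$. Their vectors cannot be within distance $s$ if $s<\theta$. If $s\ge\theta$, Lemma B.1 shows that they are within distance $s$ with probability at most $(3s/\theta)^m/C\le(3s)^m$. Take $s=1/30$. With probability at least $1-10^{-m}$, the radius is at most $15\theta\delta\le60\delta/n$. ∎

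**Proof of Corollary 4.2.** A ball $B(i,t)$ with at least two points has $t\ge\frac\delta3|B(i,t)|^{1/\alpha}$. Hence
$$D\le\frac3\delta\max\{1,\ C^{1/m-1/\alpha}\}.$$
Now combine Theorem 3.3(b) with Proposition 4.1. ∎
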